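# Auditing by Abstention: The Optimal Error Exponent under Clean-Label Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential prediction on an i.i.d. stream with clean-label injections and an unknown distribution, when each abstention reveals whether the sample was injected. Heinzler [Hei25] mentions this form of feedback but does not analyze it. Without it, the optimal error against an oblivious adversary is $\Theta(\sqrt{dT})$ for VC dimension $d$ and horizon $T$. We show that with it, the optimal error for each fixed $d$ is
$$(\log T)^{2-1/d},$$
up to a factor of order at most $(\log\log T)^2$. The VC dimension thus determines the power of the logarithm. The lower bound uses a class built from nested secret sharing. We also prove a bound of $\mathcal O(d\log^2T/\log\log T)$ uniformly in $d$, and bounds of order $\log^2T$ for rectangles and halfspaces against adaptive adversaries.

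# 1 Introduction

## 1.1 Introduction

What can a learner find out by saying "I don't know"? A sample on which it abstains may be passed to an expert who can trace its origin. The learner then knows whether that sample was genuine. How much is this information worth?

In the model of Goel, Hanneke, Moran and Shetty [GHMS23], an adversary injects correctly labeled points into an i.i.d. stream. The learner pays for wrong predictions and for abstentions on i.i.d. points. It is never told the *status* of a round, clean or injected.

Heinzler [Hei25, Section 2.1.1] observes that the learner therefore cannot compute its own error. She mentions a variant in which the status is revealed only after an abstention, so that one could abstain until $n$ clean samples have been collected and estimate the distribution from them. Her thesis then takes a different route. We call this variant the *audited setting* and ask for its optimal error.

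Balancing $n$ abstentions against an accuracy of $1/n$ suggests an error of $\sqrt T$. The true answer is polylogarithmic, but it exceeds the $\mathcal O(d\log T)$ that is possible with a known distribution. The table gives the worst case over classes of VC dimension $d$, for an unknown distribution and an oblivious adversary.

| The status is revealed | Error | Source |
|---|---|---|
| never | $\Theta(\sqrt{dT})$ | [BEG+26] |
| after an abstention | $\mathcal O_d\big((\log T)^{2-1/d}\big)$ | Theorem 2.3 |
| after an abstention | $\Omega_d\big((\log T/\log\log T)^{2-1/d}\big)$ | Theorem 3.1 |
| after every round | $\mathcal O(d\log T)$ | Proposition 2.6 |

The exponent comes from a trade-off. A few random audits let the learner divide time into epochs over which the number of clean samples grows by a factor of about $R$. There are $\log T/\log R$ epochs, and each costs about $\log T+(\log R)^d$. The best choice is $\log R=(\log T)^{1/d}$.

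## 1.2 Overview

Section 2.1 gives the setting and related work. Section 2.2 presents the learners, first for general VC classes and then for structured classes under adaptive injections. Chapter 3 proves the lower bound, and Chapter 4 lists what remains open.

# 2 Learning in the Audited Setting

## 2.1 Literature for the Audited Setting

### 2.1.1 Setting

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$, and let the horizon $T\ge4$ be known. A distribution $\mathcal D$ on $\mathcal X$ and a target $f^*\in\mathcal F$ are fixed and unknown to the learner. Round $t$ proceeds as follows.

1. The adversary chooses the status. In a *clean* round, $x_t$ is a fresh draw from $\mathcal D$. In an *injected* round, the adversary chooses $x_t$.
2. The learner sees $x_t$ and outputs $\hat y_t\in\{0,1,\perp\}$, where $\perp$ is an abstention.
3. The learner sees $y_t=f^*(x_t)$. **If $\hat y_t=\perp$, it also sees the status.**

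An *oblivious* adversary fixes all statuses and injected points in advance, possibly depending on $\mathcal D$ and $f^*$. An *adaptive* adversary may use everything that happened in earlier rounds. Learners may be randomized.

**Objective.** As in [GHMS23, Hei25], we bound the sum of the misclassification error and the abstention error,
$$\operatorname{Err}_T=\sum_{t=1}^T\mathbb 1\{\hat y_t=1-y_t\}+\sum_{t=1}^T\mathbb 1\{\text{round }t\text{ is clean and }\hat y_t=\perp\}.$$

**Notation.** For $V\subseteq\mathcal F$, let $V^{x\to y}=\{f\in V:f(x)=y\}$. A class shatters a list of $k$ points if it realizes all $2^k$ labelings of the list. Every nonempty class shatters the empty list. We write $\log$ for $\log_2$, and a subscript $d$ in Landau notation allows the constant to depend on $d$. We assume that all events below are measurable, which is automatic for countable $\mathcal X$. We make no claims about running time.

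### 2.1.2 Related Work

**On Clean-Label Injections.** For known $\mathcal D$, [GHMS23] obtained error $\mathcal O(d^2\log T)$, and Blanchard, Edelman, Goel, Narayanan and Yu [BEG+26] improved this to $\mathcal O(d\log T)$.

For unknown $\mathcal D$, [GHMS23, Hei25] obtained bounds of order $\sqrt{T\log T}$ for VC dimension one and for rectangles. Edelman and Goel [EG26] proved an $\Omega(\sqrt T)$ lower bound for $d=1$. Yu and Blanchard [YB26] obtained sublinear error for all VC classes against oblivious adversaries, and [BEG+26] found the optimal trade-off.

Against adaptive adversaries, error $\tilde{\mathcal O}(\sqrt T)$ is known for structured classes, including halfspaces [BEG+26, Mon26]. None of these results uses feedback about the status.

**On the Methods.** We use several established ideas.

- Our clock is a form of Morris's approximate counter [Mor78].
- Building experts from the points of earlier epochs appears in [LM12] and, for injections, in [Mon26].
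- Voting over shattered sets is due to Hanneke [Han12] and underlies [GHMS23].
- Sets that are shattered once their own labels are withheld were suggested in [GHMS23] and developed in [EG26, BEG+26].
- Lemma 2.5 is an instance of the sampling lemma of [GW01].
- The lower bound uses Shamir's secret sharing [Sha79]. As in [EG26], its aim is to make a clean negative point look like an injected positive one.

## 2.2 Results in the Audited Setting

### 2.2.1 Counting the Clean Samples

A learner with small error can verify only a few clean samples. It can, however, estimate how many there have been. Algorithm 1 does this and leaves the predictions to an *epoch learner*.

> **Algorithm 1 (clock).** Fix $R\ge2$ and $J=\lceil\log T/\log R\rceil$. Run epochs $j=0,\dots,J$.
>
> 1. In epoch $j<J$, *check* each round independently with probability $R^{-j}$. End the epoch after the second checked round that is clean. Epoch $J$ has no checks and lasts until time $T$.
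> 2. At the start of each epoch $j\ge1$, start a fresh epoch learner. Give it the set $S$ of all points from earlier epochs, clean or not.
> 3. Abstain on checked rounds, and otherwise follow the epoch learner. In both cases, give the epoch learner the feedback that its own output would have produced.

Every round of epoch $0$ is checked. The checks add at most $2J$ to the total error of the epoch learners.

**Lemma 2.1.** *For any adversary, there are independent variables $G_0,\dots,G_J$, determined by the learner's coins, with the following property. Put $n_j=G_0+\dots+G_{j-1}$. The $i$-th clean round, if it occurs, lies in epoch $j$ exactly when $n_j<i\le n_j+G_j$. Moreover,*
$$\mathbb E\Big(\frac{G_j}{n_j+1}\Big)\le 2R\qquad(1\le j\le J).$$

*Proof.* Use separate infinite sequences of coins for clean and injected rounds. This does not change the law of the interaction, since the status is chosen before the coin is tossed.

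For $j<J$, let $G_j$ be the number of clean trials up to the second success at rate $p=R^{-j}$. Then $\mathbb E(G_j)=2R^j$ and
$$\mathbb E\Big(\frac1{G_j-1}\Big)=\sum_{m\ge2}p^2(1-p)^{m-2}=R^{-j}.$$
Set $G_J=T\le R^J$. The bound follows from independence and $n_j\ge G_{j-1}$. ∎

Against an oblivious adversary, conditioning on the coins fixes the epochs and leaves the clean points i.i.d.

Within an epoch, let $W_t$ be the set of hypotheses consistent with the rounds *of that epoch* before round $t$. It contains $f^*$, shrinks with $t$, and does not depend on the points of earlier epochs.

The clock alone already gives polylogarithmic error.

**Theorem 2.2.** *For every class of VC dimension $d$, there is a learner that achieves, against every oblivious adversary,*
$$\mathbb E(\operatorname{Err}_T)=\mathcal O\Big(\frac{d\log^2T}{\log\log T}\Big).$$

*Proof.* Let $\pi$ and $\pi_y$ be the numbers of labelings of $S$ realized by $W_t$ and $W_t^{x_t\to y}$. The epoch learner abstains if $\min(\pi_0,\pi_1)>2\pi/3$. Otherwise it predicts a label $y$ that maximizes $\pi_y$.

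*Misclassification error.* Sauer's lemma gives $1\le\pi\le(T+1)^d$, and each mistake multiplies $\pi$ by at most $2/3$. An epoch therefore has at most $2d\log(T+1)$ mistakes.

*Abstention error.* Fix the coins and a clean round $t$ of epoch $j$. List the points of earlier epochs, followed by $x_t$, and let $H$ be the set of label vectors that $W_t$ realizes on this list. As a subgraph of the hypercube, $H$ has $\pi_0+\pi_1$ vertices and $\pi_0+\pi_1-\pi$ edges in the last direction. An abstention thus requires more than $|H|/4$ edges in that direction.

A set $H$ of VC dimension at most $d$ spans at most $d|H|$ edges [HLW94], so fewer than $4d$ directions have this property. Given $W_t$, the $n_j+1$ clean entries of the list are exchangeable. The abstention probability is therefore at most $4d/(n_j+1)$.

By Lemma 2.1, the expected error is at most $J\big(2+8dR+2d\log(T+1)\big)$. Take $R=\log T$. ∎

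### 2.2.2 General VC Dimension with the Optimal Exponent

**Theorem 2.3.** *For every class of VC dimension $d$, there is a learner that achieves, against every oblivious adversary,*
$$\mathbb E(\operatorname{Err}_T)=\mathcal O_d\big((\log T)^{2-1/d}\big).$$

We need to replace the cost $R$ per epoch by $(\log R)^d$. The first step is a learner whose error depends only on the number of clean rounds.

For a set $U\subseteq\{1,\dots,t\}$ of rounds, define
$$V_t^U=\{f\in\mathcal F:f(x_s)=y_s\text{ for all }s\le t\text{ with }s\notin U\}.$$
Call $U$ *alive at time $t$* if $V_t^U$ shatters $(x_s)_{s\in U}$. The empty set is always alive, subsets of alive sets are alive, and a dead set stays dead. Whether $U\cup\{t\}$ is alive at time $t$ can be decided before $y_t$ is seen.

> **Algorithm 2 (stack learner).** Keep a stack $U$ of clean rounds, initially empty. In round $t$:
>
> 1. If $U\cup\{t\}$ is alive at time $t$, abstain, and push $t$ if the round is clean.
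> 2. Otherwise there is a label $y$ such that $y_t=y$ would kill $U$. Predict $1-y$.
> 3. After seeing $y_t$, pop elements until the stack is alive at time $t$.

In step 2, such a label exists because $U\cup\{t\}$ is alive exactly when both restrictions of $V_{t-1}^U$ at $x_t$ shatter the points of $U$.

**Lemma 2.4.** *Against an oblivious adversary with $n$ clean rounds, Algorithm 2 has expected error at most*
$$\psi(n):=3\big(2\log(n+1)+3d\big)^d.$$
*The function $\psi$ is increasing and concave on $[0,\infty)$.*

*Proof.* Each mistake causes a pop, and each clean abstention is a push. The error is therefore at most twice the number of pushes. We may assume $n\ge1$.

Condition on the history up to the moment when a given stack $U$ is formed. We bound the number of later pushes made directly onto $U$. Let $\Lambda_t$ be the set of $x$ such that $V_t^U$ shatters the points of $U$ together with $x$. Its mass $\mu_t=\mathcal D(\Lambda_t)$ is nonincreasing. A push onto $U$ in round $t$ requires $x_t\in\Lambda_{t-1}$, so the expected number of such pushes with $\mu_{t-1}\le1/n$ is at most $1$.

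Consider a push onto $U$ in a round $t$ with $\mu_{t-1}>1/n$. For $s\ge t$, define $\Lambda'_s$ like $\Lambda_s$, but using $V_s^{U\cup\{t\}}$. These sets decrease, with $\Lambda'_t=\Lambda_{t-1}$ and $\Lambda'_s\supseteq\Lambda_s$. They do not depend on $x_t$, because the adversary is oblivious. Furthermore, $U\cup\{t\}$ is alive at time $s$ exactly when $x_t\in\Lambda'_s$.

Let $s^*$ be the last time with $\mathcal D(\Lambda'_{s^*})>\mu_{t-1}/2$, and call the push *good* if $x_t\in\Lambda'_{s^*}$. Given all other points and the occurrence of the push, $x_t$ has law $\mathcal D(\cdot\mid\Lambda_{t-1})$. Hence the push is good with probability at least $1/2$.

After a good push, $t$ stays on the stack through time $s^*$. Any later push onto $U$, in a round $t'$, therefore has $\mu_{t'-1}\le\mu_{t-1}/2$. So there are at most $\log n+1$ good pushes, and the expected number of all pushes onto $U$ is at most $\lambda=2\log n+3$.

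By induction, the expected number of pushes to height $k$ is at most $\lambda^k$. The height never exceeds $d$, so the expected error is at most $2\sum_{k=1}^d\lambda^k\le3\lambda^d\le\psi(n)$.

Finally, $\psi''(n)$ has the sign of $2(d-1)/\ln2-2\log(n+1)-3d$, which is negative. ∎

The second step confines the stack learner to regions that receive about $R$ clean points.

> **Algorithm 3 (epoch learner).** In round $t$, let $k$ be the largest size of a subset of $S$ shattered by $W_t$. The rounds with a given value of $k$ form *phase $k$*.
>
> 1. In the first round $t$ of phase $k$, start a fresh stack learner and fix the region
> $$C_k=\{x:W_t\text{ shatters some }(k+1)\text{-subset of }S\cup\{x\}\}.$$
> 2. If $x_t\in C_k$, pass the round to the stack learner and follow it.
> 3. Otherwise predict a label $y$ for which $W_t^{x_t\to y}$ shatters the most $k$-subsets of $S$.

The value of $k$ never increases, so each phase is an interval. We have $C_d=\emptyset$, and we put $C_k=\emptyset$ if phase $k$ does not occur.

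**Lemma 2.5.** *In epoch $j\ge1$, given the coins, $\mathbb E(\mathcal D(C_k))\le(k+1)/(n_j+1)$.*

*Proof.* Condition also on the points of epoch $j$, which fixes all $W_t$. For a finite list $Z$, let $\tau(Z)$ be the first round of the epoch in which $W_t$ shatters no $k+1$ entries of $Z$. Set $\tau(Z)=\infty$ if there is no such round.

Let $Z$ consist of the points of earlier epochs and an independent draw $x\sim\mathcal D$. Call an entry *essential* if deleting it decreases $\tau(Z)$. If phase $k$ occurs, it starts in round $\tau(S)$. Hence $x\in C_k$ implies that $x$ is essential.

Suppose an essential entry exists. Take the last round of the epoch in which some $k+1$ entries of $Z$ are shattered, and fix such a choice of entries. Every essential entry must be among them, so there are at most $k+1$ essential entries. Exchangeability of the $n_j+1$ clean entries gives the claim. ∎

*Proof of Theorem 2.3.* Run Algorithm 1 with Algorithm 3. Fix an epoch $j\ge1$ and a phase $k$.

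*Rounds outside $C_k$.* If $x_t\notin C_k$, no $k$-subset of $S$ is shattered by both $W_t^{x_t\to0}$ and $W_t^{x_t\to1}$. Otherwise $W_t$ would shatter that subset together with $x_t$, and so would the larger class at the start of the phase.

A mistake thus at least halves the number of shattered $k$-subsets. This number starts at no more than $T^k$ and is positive throughout the phase. There are at most $k\log T+1$ such mistakes.

*Rounds inside $C_k$.* Let $k<d$. Imagine that the stack learner keeps receiving the points in $C_k$ until the epoch ends, which can only increase its error. Let $\nu$ be the number of clean points it receives. Given the coins and the history before the phase, $C_k$ is fixed and the later clean points are fresh. Lemmas 2.1 and 2.5 give
$$\mathbb E(\nu)\le\mathbb E\big(G_j\,\mathcal D(C_k)\big)\le2dR.$$

Condition further on which clean rounds fall in $C_k$. The stack learner then faces an oblivious adversary with $\nu$ clean draws from $\mathcal D(\cdot\mid C_k)$. By Lemma 2.4 and Jensen's inequality, its expected error is at most $\psi(2dR)$.

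Summing over phases and epochs gives
$$\mathbb E(\operatorname{Err}_T)\le J\big(2+(d+1)(d\log T+1)+d\,\psi(2dR)\big).$$
With $\log R=(\log T)^{1/d}$, we have $J=\lceil(\log T)^{1-1/d}\rceil$ and $\psi(2dR)=\mathcal O_d(\log T)$. ∎

**Remark.** For $d=1$ the bound is $\mathcal O(\log T)$, which is the error of thresholds on a stream with no injections at all.

The restriction "only after an abstention" matters. If it is dropped, the exponent is $1$ for every $d$. The proof applies the counting potential of [BEG+26], without weights, to the clean rounds.

**Proposition 2.6.** *If the status is revealed after every round, there is a learner with $\mathbb E(\operatorname{Err}_T)\le20d(1+\ln T)$ against every oblivious adversary.*

*Proof.* Let $\Phi_t\ge1$ count the sets of clean rounds that are alive at time $t$, so that $\Phi_0=1$. Among the sets counted by $\Phi_{t-1}$, let $a_y$ count those that would survive $y_t=y$, and let $a$ count those that would survive both labels. Then
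$$a_0+a_1\le\Phi_{t-1}+a,\qquad\Phi_t=a_{y_t}+a\cdot\mathbb 1\{t\text{ is clean}\}.$$
Put $\theta_t=a/\Phi_{t-1}$. Abstain if $\theta_t>1/5$, and otherwise predict a label that maximizes $a_y$.

A mistake multiplies $\Phi$ by at most $4/5$. Any other round multiplies it by at most $1+\theta_t$ if it is clean, and by at most $1$ if it is injected. Since $\Phi_T\ge1$ and $\ln(5/4)>1/5$, each of the two errors is at most $5\sum_{t\text{ clean}}\theta_t$.

If $t$ is the $i$-th clean round, then $a/\Phi_t$ is the fraction of the counted sets that contain $t$. These sets have size at most $d$, so exchangeability gives $\mathbb E(a/\Phi_t)\le d/i$. As $\Phi_t\le2\Phi_{t-1}$, we get $\mathbb E(\theta_t)\le2d/i$. Summing over $i$ finishes the proof. ∎

### 2.2.3 Structure Based Algorithms for Adaptive Adversaries

Lemma 2.1 also holds against adaptive adversaries. We combine it with the bracket experts of Montasser [Mon26]. A partial classifier $g:\mathcal X\to\{0,1,\perp\}$ *covers* $f$ if $g(x)\in\{f(x),\perp\}$ for all $x$.

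**Theorem 2.7.** *Let $\mathcal G$ be a family of partial classifiers whose abstention regions have VC dimension at most $b$, where $b\ge1$. Suppose that for every set $S$ of at most $T$ points, there are at most $M$ members of $\mathcal G$ that never abstain on $S$ and together cover every $f\in\mathcal F$. Then there is a learner that achieves, against every adaptive adversary,*
$$\mathbb E(\operatorname{Err}_T)=\mathcal O\big((\log M+b\log T)\log T\big).$$

*Proof.* Use Algorithm 1 with $R=2$. The epoch learner starts with the classifiers for $S$ and discards each one when it errs. It abstains if at least half of the survivors abstain. Otherwise it follows the majority of those that predict.

*Misclassification error.* A classifier covering $f^*$ always survives, and each mistake removes at least a quarter of the survivors. An epoch has at most $\log_{4/3}M$ mistakes.

*Abstention error.* Draw the clean points in advance, independently of the coins. Let $\varepsilon_n$ be the supremum of the masses of abstention regions that miss the first $n$ clean points. The $\varepsilon$-net theorem [BEHW89] gives $\mathbb E(\varepsilon_n)=\mathcal O\big(b\log(n+2)/(n+1)\big)$.

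By Markov's inequality, the epoch learner's abstention region has mass at most $2\varepsilon_{n_j}$ in every round of epoch $j$, whichever classifiers survive. Its expected abstention error is thus at most $2\,\mathbb E\big(G_j\varepsilon_{n_j}\mathbb 1\{n_j\le T\}\big)$. This is $\mathcal O(b\log T)$ by Lemma 2.1. Sum over the $\mathcal O(\log T)$ epochs. ∎

**Example (axis-aligned rectangles in $\mathbb R^p$).** For each of the $2p$ faces, record its position among the corresponding coordinates of $S$, and abstain on the open slab between the two neighboring coordinates. This gives $M\le(T+1)^{2p}$ and $b=\mathcal O(p\log(2p))$. The error is $\mathcal O(p\log(2p)\log^2T)$.

**Example (halfspaces in $\mathbb R^p$).** For every distribution and every $\varepsilon\in(0,1/2)$, halfspaces are covered by $(p/\varepsilon)^{\mathcal O(p)}$ partial classifiers with abstention mass at most $\varepsilon$, each defined by $\mathcal O(p)$ halfspaces through unions and intersections ([BKMS21]; see [Mon26, Lemma 1]). Apply this to the uniform distribution on $S$ with $\varepsilon=1/(2T)$. Here $b=\mathcal O(p^2\log(2p))$, and the error is $\mathcal O(p^2\log(2p)\log^2T)$.

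# 3 Limits of the Audited Setting

**Theorem 3.1.** *For every $d\ge2$, there are a constant $c_d>0$ and a class of VC dimension at most $d$ on a countable domain with the following property. For all sufficiently large $T$, every learner has a distribution, a target and an oblivious adversary against which*
$$\mathbb E(\operatorname{Err}_T)\ge c_d\Big(\frac{\log T}{\log\log T}\Big)^{2-1/d}.$$

The adversary reveals the target one symbol at a time, and each symbol costs the learner a constant. To keep the VC dimension small, later points must encode earlier symbols. This creates a risk: the learner might audit later points early and read the symbols off them.

Three devices prevent this. Each point carries only one *share* of an earlier secret. The true shares are mixed with clean *decoys*. Finally, injections hide which points are clean, so that finding each candidate share costs an abstention.

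## 3.1 A Class Built from Secret Sharing

Fix an integer $L\ge2$ and put
$$N=L^d,\qquad B=L^{d-1},\qquad Q=NB=L^{2d-1}.$$
Choose a prime $q$ with $100dQ^2\le q\le200dQ^2$, and let $\mathbb F$ be the field with $q$ elements.

Take the complete ordered $L$-ary tree of depth $d-1$. Its leaves are called *cells*. Number them $1,\dots,L^{d-1}$ from left to right, and regard these numbers as distinct nonzero elements of $\mathbb F$.

For a cell $u$, let $\operatorname{Left}(u)$ consist of the left siblings of $u$ and of its ancestors. There are at most $(d-1)(L-1)$ such nodes. Their subtrees are disjoint and partition the cells before $u$.

A *key* $\omega$ consists of a *word* $s_u\in\mathbb F^L$ for every cell $u$ and a *mask* $r_v$ for every non-root node $v$. Each non-root node has a *secret* $s_v$, defined from the bottom up. The secret of a cell is its word. The secret of an internal node is the concatenation of the pairs $(s_w,r_w)$ over its children $w$. The mask $r_v$ has the same length as $s_v$, which is $\ell_v=L(2L)^h$ at height $h$.

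The *tag* of cell $u$ is the list of shares
$$\sigma_u(\omega)=\big(s_v+u\,r_v\big)_{v\in\operatorname{Left}(u)}.$$

Let $\Xi$ be the set of triples $(u,\sigma,z)$, where $u$ is a cell, $\sigma\in\prod_{v\in\operatorname{Left}(u)}\mathbb F^{\ell_v}$, and $z$ is a string over $\mathbb F$ of length between $1$ and $L$. Define
$$h_\omega(u,\sigma,z)=\mathbb 1\{\sigma=\sigma_u(\omega)\text{ and }z\text{ is a prefix of }s_u\}.$$
This function has exactly $N$ positive points. A tag has at most $2^{d-2}L^d$ symbols, so
$$K:=|\Xi|\le N q^{2^{d-2}L^d+L}\le q^{2^dL^d}.$$

We chain $B$ copies of this construction, called *blocks*. The domain $\mathcal X_L$ consists of a dummy point $*$ and all points $(\omega'_1,\dots,\omega'_{e-1};\xi)$ with $1\le e\le B$, keys $\omega'_i$, and $\xi\in\Xi$. For each sequence of keys $\omega_1,\dots,\omega_B$, the class $\mathcal F_L$ contains the function with $f(*)=0$ and
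$$f(\omega'_1,\dots,\omega'_{e-1};\xi)=\mathbb 1\{\omega'_i=\omega_i\text{ for all }i<e\}\cdot h_{\omega_e}(\xi).$$

**Lemma 3.2.** *The class $\mathcal F_L$ has VC dimension at most $d$.*

*Proof.* Suppose that $d+1$ points are shattered. A positive point in block $e$ determines all labels in earlier blocks. The points must therefore lie in one block. Since they can all be positive, they carry the same earlier keys.

If two points of one cell can both be positive, their tags agree and one string is a prefix of the other. A positive label on the longer string then forces a positive label on the shorter one. So the points lie in distinct cells. Let $u$ be the leftmost of these cells.

For each of the other $d$ cells $u'$, exactly one node of $\operatorname{Left}(u')$ is $u$ or a non-root ancestor of $u$. There are only $d-1$ such nodes, so two cells $u'\ne u''$ give the same node $v$.

Both $\operatorname{Left}(u')$ and $\operatorname{Left}(u'')$ contain $v$ and all left siblings of $v$ and of its ancestors. For each such node $w$, positive labels on the points in $u'$ and $u''$ determine $s_w+u'r_w$ and $s_w+u''r_w$, and hence $(s_w,r_w)$. The secret $s_v$ in turn determines all secrets and masks below $v$.

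These two positive labels thus determine $\sigma_u(\omega)$ and $s_u$, and with them the label of the point in $u$. This contradicts shattering. ∎

## 3.2 The Adversary

**The support.** Draw the keys $\omega_1,\dots,\omega_B$ independently and uniformly. They define $f^*$. We abbreviate the point $(\omega_1,\dots,\omega_{e-1};\xi)$ by $[e,\xi]$.

For every block $e$, cell $u$ and node $v\in\operatorname{Left}(u)$, draw $q-1$ independent uniform *decoys* from $\mathbb F^{\ell_v}$. Let $A^-_{e,u,v}$ be the set of decoys. Let $A_{e,u,v}$ be this set together with the true share $s_v+ur_v$ of $\omega_e$. Define
$$P_e=\big\{[e,(u,\sigma,z)]:\sigma_v\in A_{e,u,v}\text{ for all }v\in\operatorname{Left}(u)\big\}.$$
Then $|P_e|\le Nq^{(d-1)(L-1)+L}\le q^{dL}=:R$.

Put $w_e=1/(KR^e)$. The distribution $\mathcal D$ is supported on $\bigcup_eP_e$ and gives each point of $P_e$ mass proportional to $w_e$.

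**The stream.** There are $Q$ *stages* $(e,u,k)$, with $1\le k\le L$, played in lexicographic order. A stage of block $e$ lasts $T_e=1/(qw_e)$ rounds, which is an integer. Each of its rounds independently produces one of the following.

- A *background point*: each $[e',\xi]$ with $e'\le e$ and $\xi\in\Xi$ has probability $w_{e'}$. The round is clean exactly when the point lies in $P_{e'}$.
- An *early point*: each point of $P_{e'}$ with $e'>e$ has probability $w_{e'}$. The round is clean.
- The *planted point* $[e,(u,\sigma_u(\omega_e),z)]$, where $z$ consists of the first $k$ symbols of the word $s_u$ of $\omega_e$. It has probability $qw_e$, and the round is injected.
- The dummy point, with the remaining probability. The round is injected.

The first three cases have total probability at most $1/(R-1)+1/K<1$.

In every round, each point of every $P_{e'}$ appears as a clean point with probability $w_{e'}$. Condition on the keys, the decoys, the statuses and the injected points. The clean points are then i.i.d. from $\mathcal D$. The stream is therefore a mixture of oblivious adversaries.

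Since $Q\le q$, its length is at most
$$QT_B\le KR^B\le q^{(2^d+d)L^d}.\tag{1}$$

## 3.3 Analysis

Fix a learner, and define it arbitrarily on histories that cannot occur. Modify it so that it always predicts $0$ once $Q$ of its abstentions have been reported clean. We analyze this modified learner.

Generate the stream from independent *tickets*, one per round. In block $e$, a ticket reads $(e',\xi)$ with probability $w_{e'}$ for each $e'\le e$ and $\xi\in\Xi$. It reads "plant" with probability $qw_e$, and is blank otherwise. A blank is turned into an early point or the dummy by further randomness. The tickets are independent of the keys and decoys.

In the current block, call a node *finished* once all stages of the cells in its subtree are over. The *ideal game* uses the same keys, decoys, tickets and learner's coins as the real game, with three changes.

1. Every blank becomes the dummy point.
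2. Every background point of the current block receives label $0$.
3. A background point $[e,(u,\sigma,z)]$ of the current block is reported clean exactly when $\sigma_v\in A_{e,u,v}$ for all finished $v\in\operatorname{Left}(u)$, and $\sigma_v\in A^-_{e,u,v}$ for all unfinished $v\in\operatorname{Left}(u)$.

A share of $v$ involves only the words and masks in the subtree of $v$. The tag of a planted point involves only finished nodes. This gives the following property.

> **(∗)** During block $e$, the ideal transcript does not depend on later keys. It depends on $\omega_e$ only through the words and masks of finished nodes, and through the symbols of the current word that have already appeared in planted points.

The *test set* of a stage consists of the $q$ points obtained by varying the last symbol of its planted point. The *test round* is the first round of the stage whose point lies in this set, if there is one. Let $Y\le Q$ count the test rounds on which the learner is charged in the ideal game, according to the labels and statuses of that game.

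**Lemma 3.3.** $\mathbb E(Y)\ge\frac12\big(1-\exp(-2)\big)Q$.

*Proof.* Fix a stage $(e,u,k)$, and let $a$ be the $k$-th symbol of the word $s_u$ of $\omega_e$. Condition on the decoys, the coins, and all other word symbols and masks. This fixes the test set and leaves $a$ uniform.

Each round produces the planted point with probability $qw_e$, and a background point of the test set with the same probability. A test round thus exists with probability
$$1-(1-2qw_e)^{T_e}\ge1-\exp(-2).$$

Condition on its time and on all earlier tickets. By (∗), the transcript so far does not depend on $a$. The round is planted or background with probability $1/2$ each. In both cases its point is uniform on the test set. The learner's output is therefore independent of the case.

A planted point is injected and has label $1$, so only the output $0$ is charged. A background test point has label $0$. It is reported clean, because its tag is the true one and all nodes of $\operatorname{Left}(u)$ are finished. In this case exactly the outputs $1$ and $\perp$ are charged. Every output is thus charged with probability $1/2$. ∎

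**Lemma 3.4.** *With probability at least $1-dQ^2/q$, every abstention in the ideal game is answered with the true status of the background, planted or dummy point shown.*

*Proof.* A false report can only concern a background point of the current block. Fix a block $e$ and a cell $u$. Define a *hybrid game* that equals the ideal game, except that it reports the true status for all background points $[e,(u,\sigma,z)]$.

The two games agree up to the first abstention on such a point for which their reports differ. At that point the hybrid report is "clean", and some unfinished $v\in\operatorname{Left}(u)$ has $\sigma_v\in A_{e,u,v}\setminus A^-_{e,u,v}$.

Fix $v\in\operatorname{Left}(u)$. In the hybrid game, let $\Sigma$ be the set of values $\sigma_v$ of those points $[e,(u,\sigma,z)]$ that are reported clean before $v$ is finished. The modification of the learner ensures $|\Sigma|\le Q$. We bound the probability that $\Sigma$ meets $A_{e,u,v}\setminus A^-_{e,u,v}$.

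Condition on everything except the mask $r_v$ of $\omega_e$ and the decoys $a_1,\dots,a_{q-1}$ for $(e,u,v)$. Put $a_0=s_v+ur_v$. The secret $s_v$ does not involve $r_v$, and $u\ne0$. Hence $a_0,\dots,a_{q-1}$ are i.i.d. uniform.

Until $v$ is finished, the hybrid transcript depends on these variables only through the unordered set $A_{e,u,v}=\{a_0,\dots,a_{q-1}\}$. Indeed, the information listed in (∗) does not include $r_v$. The only additional information consists of the sets $A_{e,u,v'}$ for $v'\in\operatorname{Left}(u)$. For $v'\ne v$, these sets do not involve $r_v$, because the subtrees of $v$ and $v'$ are disjoint.

Thus $\Sigma$ is a symmetric function of $a_0,\dots,a_{q-1}$. At most $Q$ indices $i$ have the property that $a_i$ lies in $\Sigma$ and differs from all the other entries. By symmetry, index $0$ has this property with probability at most $Q/q$. This is the event we wanted to bound.

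There are at most $B\cdot L^{d-1}\cdot dL=dQ$ triples $(e,u,v)$, and a union bound finishes the proof. ∎

*Proof of Theorem 3.1.* By induction on the rounds, the real and ideal games have the same transcript and the same charges unless one of three events occurs.

1. An early point appears. A stage of block $e$ contains one with probability at most $T_e\sum_{e'>e}Rw_{e'}\le2/q$. The total probability is at most $2Q/q$.
2. A background point of the current block is positive. A stage contains one with probability at most $T_eNw_e=N/q$. The total probability is at most $QN/q$.
3. An abstention in the ideal game receives a false report. By Lemma 3.4, this has probability at most $dQ^2/q$.

Since $N+2\le Q$, these probabilities sum to at most $2dQ^2/q\le1/50$.

Outside these events, the modified learner has real error at least $Y$. The original learner either has the same error or has made at least $Q\ge Y$ clean abstentions. Lemma 3.3 gives
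$$\mathbb E(\operatorname{Err}_T)\ge\mathbb E(Y)-\frac Q{50}\ge0.4\,L^{2d-1}.$$
Some distribution, target and oblivious adversary in the mixture attain this bound.

To obtain one class for all horizons, take the disjoint union of the domains $\mathcal X_L$ and extend each function by zero. A shattered set lies in a single $\mathcal X_L$, so the VC dimension remains at most $d$.

Finally, $\log q=\mathcal O_d(\log L)$. By (1), the stream fits into $T$ rounds for
$$L=\big\lfloor c\,(\log T/\log\log T)^{1/d}\big\rfloor,$$
where $c>0$ is small enough and depends only on $d$. Fill the remaining rounds with injected dummy points. ∎

**Remark.** The class has VC dimension exactly $d$, since a smaller dimension would contradict Theorem 2.3. It is learnable with error $\mathcal O(d\log T)$ if $\mathcal D$ is known [BEG+26], or if every status is revealed (Proposition 2.6). For $d\ge2$, audits are therefore strictly weaker than either kind of information.

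# 4 Conclusion

## 4.1 Next Steps

- **Lower-order factors.** Theorems 2.3 and 3.1 differ by a factor of $(\log\log T)^{2-1/d}$, and their constants depend on $d$. We have not determined the exact rate.
- **Adaptive adversaries.** Theorem 2.7 needs structure beyond finite VC dimension. Our bounds for general classes rely on obliviousness.
- **Noisy labels.** The clock does not use labels, so it remains available in the noisy model of [Hei25]. The epoch learners would need noise-tolerant updates.

## 4.2 Conclusion

Revealing the status after an abstention reduces the optimal error under oblivious injections from order $\sqrt T$ to $(\log T)^{2-1/d+o(1)}$ for each fixed $d$. Most of this gain comes from counting the clean samples approximately, which already gives error $\mathcal O(d\log^2T/\log\log T)$. Using the verified samples themselves saves a further $1/d$ in the exponent, and the secret-sharing class shows that no learner can save more.
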